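# The Strength of Multi-Row Formulations for Sampled Log-Concave Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the linear programming relaxations of the multi-row formulations of Vielma, Ahmed and Nemhauser for a probabilistic constraint with $d$ rows and risk level $\delta\le 1/2$, when the scenarios are a large sample from a log-concave density. If all blocks of $r$ rows are used, every point of the relaxation has violation probability $O(\delta^2d/r+\delta\ln^2d)$. For the uniform distribution on a cube, no family of blocks of at most $r$ rows does better than $\Omega(\min\{1,\delta+\delta^2d/r\})$. For this distribution we determine the limiting strength of every family up to a constant factor. When $\delta$ is small, overlapping blocks can beat disjoint ones by a factor of order $1/\delta$, but violation probability $O(\delta)$ requires either blocks of $\Omega(d)$ rows or $e^{\Omega(\delta d)}$ blocks.

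*Keywords:* Mixed Integer Linear Programming, Probabilistic Constraints, Formulation Strength, Log-Concavity, Stochastic Localization

## 1. Introduction

We study how closely Linear Programming (LP) relaxations of a sampled probabilistic constraint approximate the true constraint. Let $\xi$ be a random vector in $\mathbb R^d$, $d\ge2$, whose distribution $\nu$ has a log-concave density, and let $\delta\in(0,1/2]$. Define

$$V(x):=\mathbb P(\xi\not\le x),\qquad Q_\delta:=\{x\in\mathbb R^d: V(x)\le\delta\}.$$

By Prékopa's theorem [16] the function $H:=-\ln(1-V)$ is convex, and hence so is $Q_\delta$. A Sample Average Approximation [13] replaces $\nu$ by independent samples $\xi^1,\dots,\xi^S$, of which $k:=\lfloor\delta S\rfloor$ may be violated. After a translation that makes the samples nonnegative, this is modeled as in [18] by

$$x\ge(1-z_s)\xi^s\quad\forall s\in[S],\qquad \sum_{s=1}^S z_s\le k,\qquad z\in\{0,1\}^S, \tag{1}$$

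where $[S]:=\{1,\dots,S\}$.

Valid inequalities and stronger formulations for (1) appear in [1, 8, 9, 14, 23] (see [10] for a survey). Vielma, Ahmed and Nemhauser [21] choose a family $\mathcal D$ of subsets of the rows, which we call *blocks*, and apply a disjunctive formulation to each block. This gives an extended formulation and a smaller projected one. They test both on samples from the uniform distribution on a cube, and suggest that carefully chosen overlapping blocks could be advantageous.

The strength guarantees we know of hold for arbitrary scenarios. For covering problems the standard relaxation is within a factor $k+1$ of the optimum [2, 7], and this factor grows with the sample. A solution within constant factors of both the optimal cost and the risk level is constructed in [22]. The one-row relaxation is compared with a strengthened version of (1) in Chapter 5 of [20]. None of these results says what the relaxations of [21] achieve as $S\to\infty$.

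We measure a relaxation by its *risk*, which is the supremum of $V$ over its points. Convexity and the union bound show that a partition into $\lceil d/r\rceil$ blocks has limiting risk at most $\delta\lceil d/r\rceil$. Our main result is that, for every log-concave density, the family of all blocks of $r$ rows has limiting risk

$$O\big(\delta^2d/r+\delta\ln^2d\big),$$

even for the projected formulation. On the cube, every family of blocks of at most $r$ rows has limiting risk $\Omega(\min\{1,\delta+\delta^2d/r\})$, even for the extended formulation. This determines the worst case over log-concave densities up to a constant factor when $r\le\delta d/\ln^2d$, and up to a factor $O(\ln^2d)$ for all $r$.

We also answer the question about overlaps for the test distribution of [21]. There the limiting risk of every family is $\Theta(\min\{1,\delta\Gamma\})$ for an explicit combinatorial parameter $\Gamma$ of the family. We use this to bound, from above and below, the number of blocks needed for a given improvement. To the best of our knowledge, these are the first bounds that quantify the effect of block size and overlap on sampled instances.

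Section 2 recalls the formulations and passes from the sample to the distribution. Section 3 treats independent components and contains the lower bounds. Section 4 treats general log-concave densities.

## 2. Formulations and Their Risk

Every family $\mathcal D$ is assumed to consist of nonempty sets whose union is $[d]$. We write $\mathcal D_r$ for the family of all $r$-element subsets of $[d]$, $x_D$ for $(x_j)_{j\in D}$, and $w(D)$ for $\sum_{j\in D}w_j$. The letters $c$ and $C$ denote positive absolute constants.

For $g\in\mathbb R^D$ let $v_D(g):=\{s:\xi^s_D\not\le g\}$, and let $G_D:=\{g\in\prod_{j\in D}\{\xi_j^s\}_{s=1}^S:|v_D(g)|\le k\}$. The LP relaxation of the projected formulation of [21] is

$$x_D\ge\sum_{g\in G_D}y^D_g\,g,\qquad \sum_{g\in G_D}y^D_g=1,\qquad y^D\ge0\qquad\forall D\in\mathcal D \tag{2a}$$

$$z_s\ge\sum_{g:\,s\in v_D(g)}y_g^D\qquad\forall s\in[S],\ D\in\mathcal D \tag{2b}$$

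$$\sum_{s=1}^S z_s\le k,\qquad z\in[0,1]^S. \tag{2c}$$

The LP relaxation of the extended formulation adds, for all $D\in\mathcal D$ and $g\in G_D$, variables $z^{D,g}\in\mathbb R^S$ with

$$0\le z_s^{D,g}\le y_g^D\quad\forall s\in[S],\qquad z_s^{D,g}=y_g^D\quad\forall s\in v_D(g) \tag{3a}$$

$$\sum_{s=1}^S z_s^{D,g}\le k\,y_g^D,\qquad z=\sum_{g'\in G_D}z^{D,g'}. \tag{3b}$$

In [21] the set $G_D$ is reduced to those points that cannot be decreased without enlarging $v_D$. Every point of $G_D$ dominates such a point with the same $v_D$, so the reduction does not change the projections onto $(x,z)$.

Let $\rho^{\rm Proj}_S(\mathcal D)$ be the supremum of $V(x)$ over the solutions of (2), and let $\rho^{\rm Ext}_S(\mathcal D)\le\rho^{\rm Proj}_S(\mathcal D)$ be the supremum over the solutions of (2)–(3). If a relaxation has risk $\rho$, then for any objective and any side constraints its bound is at least the true minimum at level $\rho$. Since the sets $Q_\rho$ are closed and convex, no smaller level has this property, even for linear objectives without side constraints.

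Constraint (2a) says that $y^D$ is the distribution of a random vector $g^D$. This suggests the following version of (2) without samples. We use $\Pr$ for probabilities over $g^D$. For $\alpha>0$ let $R_\alpha(\mathcal D)$ be the set of $x\in\mathbb R^d$ for which there are finitely supported random vectors $g^D\in\mathbb R^D$, $D\in\mathcal D$, such that

$$\mathbb E\,g^D\le x_D \tag{4a}$$

$$\nu\{u:u_D\not\le g\}\le\alpha\quad\text{for every } g \text{ in the support of } g^D \tag{4b}$$

$$\int z\,d\nu\le\alpha,\quad\text{where } z(u):=\max_{D\in\mathcal D}\Pr(u_D\not\le g^D). \tag{4c}$$

**Lemma 1.** *Let $\mathcal D$ have $N$ blocks of size at most $r$, let $\varepsilon>0$ and let $S\ge CrN^2/\varepsilon^2$. With probability at least $1-e^{-\varepsilon^2S/2}$, every solution of (2) has $x\in R_{\delta+\varepsilon}(\mathcal D)$. Almost surely this holds for all large $S$.*

*Proof.* Let $\mathcal F_D$ be the convex hull of the zero function and the indicators of the sets $\{u:u_D\not\le g\}$, $g\in\mathbb R^D$. Let $\mathcal F:=\{\max_Df_D:f_D\in\mathcal F_D\}$. We use standard facts on Rademacher averages (see [15] and Section 8.3 of [19]).

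The generators of $\mathcal F_D$ have VC dimension at most $r+1$, so $\mathcal F_D$ has Rademacher average $O(\sqrt{r/S})$. By the identity $2\max\{a,b\}=a+b+|a-b|$ and the contraction inequality, the Rademacher average of $\mathcal F$ is at most the sum of those of the $\mathcal F_D$. By symmetrization,

$$\sup_{f\in\mathcal F}\Big(\int f\,d\nu-\frac1S\sum_{s=1}^Sf(\xi^s)\Big)$$

has expectation $O(N\sqrt{r/S})$, which is at most $\varepsilon/2$ for a suitable $C$. By McDiarmid's inequality the supremum exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2S/2}$.

Suppose that it is at most $\varepsilon$, and let $g^D$ have distribution $y^D$. Then (4a) follows from (2a), (4b) from $|v_D(g)|\le\delta S$, and (4c) from (2b)–(2c). The last claim follows from the Borel–Cantelli lemma. □

## 3. Independent Components

Let $T\subset[d]$ contain each row independently with probability $\delta$, and define

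$$\Gamma(\mathcal D):=\max_{w\in\mathbb R^d_+\setminus\{0\}}\ \frac{\mathbb E\,w(T)}{\mathbb E\max_{D\in\mathcal D}w(T\cap D)}\ \ge 1. \tag{5}$$

We think of $T$ as the set of rows in which a scenario exceeds the $(1-\delta)$-quantile. Then $1/\Gamma$ measures how much of $T$ can be seen by a single block. Ratios of this form describe the quality of contention resolution schemes [4]. The next two propositions show that $\Gamma$ also governs the strength of both formulations.

**Proposition 2.** *Let $\nu$ be uniform on $[0,1]^d$ and let $\Gamma=\Gamma(\mathcal D)$. Almost surely,*

$$\liminf_{S\to\infty}\rho_S^{\rm Proj}(\mathcal D)\ge1-e^{-\delta\Gamma},\qquad \liminf_{S\to\infty}\rho_S^{\rm Ext}(\mathcal D)\ge1-e^{-\delta\Gamma/2}.$$

*Moreover, for every $S$ we have $\rho_S^{\rm Ext}(\mathcal D)\ge1-e^{-\delta\Gamma/24}$ with probability at least $1-(2d+1)e^{-\delta S/6}$.*

*Proof.* We may assume that $\delta S\ge2$, since otherwise the probability bound is vacuous. Then $k\ge2\delta S/3$. Let $w$ attain (5), let $f(A):=\max_Dw(A\cap D)$, and scale $w$ so that $\mathbb Ef(T)=\delta$. Then $w([d])=\Gamma$. Also $f\le1$, because $\delta w(D)\le\mathbb Ef(T)$ for every block $D$.

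Almost surely the sample has no ties. Let $m_j$ and $q_j$ be the largest and the $(k+1)$-st largest values in row $j$. Put

$$K_j:=\{s:\xi_j^s>q_j\},\qquad T_s:=\{j:s\in K_j\},\qquad \beta:=k\Big/\sum_{s=1}^Sf(T_s).$$

Since $\sum_sf(T_s)\ge\sum_sw(T_s\cap D)=kw(D)$ for all $D\in\mathcal D$, the number $\beta$ is finite and $\beta w(D)\le1$. For $\gamma\in\{1,1/2\}$ set

$$p:=\gamma\beta w,\qquad z_s:=\gamma\beta f(T_s),\qquad x_j:=1-p_j(1-q_j).$$

Then $p(D)\le\gamma$, $z_s\le\gamma$ and $\sum_sz_s=\gamma k$.

For $j\in D$ let $g^j$ be $m_D$ with entry $j$ replaced by $q_j$. We have $v_D(g^j)=K_j$ and $v_D(m_D)=\emptyset$. Let $y^D$ put weight $p_j$ on each $g^j$ and weight $1-p(D)$ on $m_D$. Constraint (2a) holds because $m_j\le1$. The right-hand side of (2b) is $p(T_s\cap D)\le z_s$. Hence we have a solution of (2).

For $\gamma=1/2$ let $z^{D,g^j}$ be $p_j$ times the indicator vector of $K_j$, let $z_s^{D,m_D}:=z_s-p(T_s\cap D)$, and let all other $z^{D,g}$ be zero. Then

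$$0\le z_s^{D,m_D}\le\tfrac12\le1-p(D),\qquad\sum_sz_s^{D,m_D}=\tfrac k2-kp(D)\le k(1-p(D)),$$

so (3) holds as well. For both values of $\gamma$,

$$1-V(x)=\prod_jx_j\le\exp\Big(-\gamma\beta\sum_jw_j(1-q_j)\Big). \tag{6}$$

As $S\to\infty$ we have $q_j\to1-\delta$ almost surely. The sets $K_j$ and $\{s:\xi^s_j>1-\delta\}$ are nested and both have size $\delta S+o(S)$. Thus $T_s=\{j:\xi_j^s>1-\delta\}$ for all but $o(S)$ scenarios, and $\beta\to1$ by the law of large numbers. Both limits now follow from (6).

For the last claim let $T'_s:=\{j:\xi_j^s>1-2\delta\}$. This is the union of two sets distributed as $T$, so $\mathbb Ef(T_s')\le2\delta$. By Chernoff bounds, each of the following $2d+1$ events fails with probability at most $e^{-\delta S/6}$:

- at most $\delta S$ values in row $j$ exceed $1-\delta/2$;
- at least $\delta S$ values in row $j$ exceed $1-2\delta$;
- $\sum_sf(T'_s)\le4\delta S$.

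Together they give $1-q_j\ge\delta/2$, $T_s\subset T_s'$ and $\beta\ge1/6$. The claim follows from (6) with $\gamma=1/2$. □

There are finitely many families, so the limits hold for all of them simultaneously. They therefore apply when $\mathcal D$ is chosen after seeing the sample. In addition, the distributions $y^D$ and $y^{D'}$ in the proof have the same marginal on $D\cap D'$. The bounds thus remain true if the formulations are strengthened by requiring this consistency.

**Proposition 3.** *If the components of $\xi$ are independent and have log-concave densities, then almost surely*

$$\limsup_{S\to\infty}\rho_S^{\rm Proj}(\mathcal D)\le1-(1-\delta)^{\frac e{e-1}\Gamma(\mathcal D)}\le1-e^{-2.2\,\delta\Gamma(\mathcal D)}.$$

*Proof.* Let $\eta:=-\ln(1-\delta)$. The second inequality follows from $\eta\le(2\ln2)\delta$. The parameter $\Gamma$ is continuous in $\delta$, so by Lemma 1 it suffices to show that $H(x)\le\frac e{e-1}\eta\Gamma$ for all $\delta\in(0,1)$ and $x\in R_\delta(\mathcal D)$.

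Let $F_j$ be the distribution function of $\xi_j$, and put $U_j(t):=-\ln F_j(t)/\eta$. This function is convex and nonincreasing. By (4b), $\sum_{j\in D}U_j(g_j)\le1$ for every $g$ in the support of $g^D$. By (4a) and Jensen's inequality, $w_j:=U_j(x_j)\le\mathbb E\,U_j(g_j^D)$ whenever $j\in D$.

Realize $T$ as $\{j:F_j(\xi_j)>1-\delta\}$. Conditionally on $T$ the components of $\xi$ are still independent. For $g$ in the support of $g^D$ and $j\in T\cap D$, concavity of $t\mapsto1-e^{-\eta t}$ on $[0,1]$ gives

$$\mathbb P(\xi_j>g_j\mid T)=\frac{1-e^{-\eta U_j(g_j)}}{\delta}\ge U_j(g_j).$$

Therefore

$$\mathbb P(\xi_D\not\le g\mid T)\ge1-\exp\Big(-\sum_{j\in T\cap D}U_j(g_j)\Big)\ge\Big(1-\frac1e\Big)\sum_{j\in T\cap D}U_j(g_j).$$

Averaging over $g^D$ shows that $\mathbb E[z(\xi)\mid T]\ge(1-1/e)\,w(T\cap D)$ for every block $D$. By (4c) and (5),

$$\delta\ge\Big(1-\frac1e\Big)\mathbb E\max_Dw(T\cap D)\ge\Big(1-\frac1e\Big)\frac{\delta\,w([d])}{\Gamma}.$$

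The result follows because $H(x)=\eta\,w([d])$. □

On the cube, both formulations therefore have limiting risk $\Theta(\min\{1,\delta\Gamma(\mathcal D)\})$ for every family $\mathcal D$. In particular, passing from the extended to the projected formulation costs only a constant factor in risk. This is consistent with the small loss of strength observed in [21].

### 3.1. Choice of Blocks

Let $\kappa(\mathcal D):=\mathbb E\max_{D\in\mathcal D}|T\cap D|$.

**Proposition 4.** *Let $\mathcal D$ have $N$ blocks of size at most $r$, where $r\in[d]$.*

*(a) $\Gamma(\mathcal D)\ge\delta d/\kappa(\mathcal D)$, with equality if $\mathcal D$ is invariant under a transitive group of permutations of $[d]$.*

*(b) $\kappa(\mathcal D)\le\min\{r,\,2\delta r+\ln N\}$. If $\Gamma(\mathcal D)\le\delta d/t$ for some $t>0$, then $t\le r$ and $N\ge\big(t/(e\delta r)\big)^t$.*

*(c) $\Gamma(\mathcal D_r)\le1+\delta d/r$.*

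*(d) For every integer $t$ with $1\le t\le\min\{r,\delta d/2\}$, some family of at most $d\big(1+4t/(\delta r)\big)^t$ blocks of size at most $r$ has $\Gamma\le2\delta d/t$.*

*Proof.* (a) Take $w=\mathbf 1$ in (5). In the invariant case, averaging $w$ over the group preserves the numerator of (5). It does not increase the denominator, which is convex and invariant.

(b) Clearly $\kappa\le r$. For $\lambda\ge0$, Jensen's inequality gives

$$e^{\lambda\kappa}\le\sum_D\mathbb E\,e^{\lambda|T\cap D|}\le N\exp\big(\delta r(e^\lambda-1)\big).$$

Taking $\lambda=1$ proves the first claim. If $\Gamma\le\delta d/t$, then $\kappa\ge t$ by (a). The bound on $N$ is trivial for $t<\delta r$, and otherwise it follows by taking $e^\lambda=t/(\delta r)$.

(c) We have $\min\{r,|T|\}\ge\sum_{j\in T}r/(r+|T\setminus\{j\}|)$. By independence and Jensen's inequality, $\kappa(\mathcal D_r)\ge\delta d\,r/(r+\delta d)$. Now apply (a).

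(d) Choose $t$ disjoint groups of $\lceil1/\delta\rceil\le2/\delta$ rows. Split each group into at most $1+4t/(\delta r)$ pieces of size at most $\lfloor r/t\rfloor$. Take as blocks all unions of one piece from each group, together with their cyclic shifts modulo $d$. Each group meets $T$ with probability at least $1-1/e$, and some block contains an element of $T$ from every group that meets $T$. Hence $\kappa\ge t/2$, and (a) applies. □

Combining these propositions gives the following.

**Corollary 5.** *Let $\nu$ be uniform on $[0,1]^d$. Almost surely $\limsup_S\rho_S^{\rm Proj}(\mathcal D_r)\le2.2(\delta+\delta^2d/r)$, while every family $\mathcal D$ of $N$ blocks of size at most $r$ satisfies*

$$\liminf_{S\to\infty}\rho_S^{\rm Ext}(\mathcal D)\ge1-\exp\Big(-\frac\delta2\max\Big\{1,\ \frac{\delta d}{r},\ \frac{\delta d}{2\delta r+\ln N}\Big\}\Big).$$

Suppose that the limiting risk is at most $L\delta\le1/2$. Then the maximum above is at most $4L$. Hence $r\ge\delta d/(4L)$, and either $r\ge d/(16L)$ or $N\ge e^{\delta d/(8L)}$. The next two examples show a modest and a large effect of overlaps.

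**Example 1.** *Let $d=10$ and $\delta=0.2$, as in the experiments of [21]. Proposition 4(a) gives the following values.*

| Family | $N$ | $\kappa$ | $\Gamma$ |
|---|---|---|---|
| Single rows | 10 | 0.893 | 2.24 |
| Disjoint pairs | 5 | 1.077 | 1.86 |
| Cyclically consecutive pairs | 10 | 1.187 | 1.68 |
| All pairs | 45 | 1.517 | 1.32 |

*The third family contains the pairs $\{l,l+1\}$ proposed in Section 4 of [21]. For any $d$ and $r$, a window of $r$ consecutive rows lies in the union of two blocks of the partition into consecutive groups of $r$ rows. Using all windows therefore reduces $\Gamma$ by at most a factor of two.*

**Example 2.** *Let $\nu$ be uniform on $[0,1]^d$, let $\delta^2d\ge\ln d$ and let $r=\lceil\delta d\rceil\le2\delta d$. The projected formulation for $\mathcal D_r$ has limiting risk at most $4.4\,\delta$. A partition into blocks of size at most $r$ has $2\delta r+\ln N\le5\delta^2d$. Its extended formulation therefore has limiting risk at least $1-e^{-1/10}>0.09$, however small $\delta$ is.*

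## 4. General Log-Concave Densities

We now show that, up to a constant factor and a logarithmic term, no log-concave density is worse for $\mathcal D_r$ than the cube.

**Proposition 6.** *Let $\nu$ have a log-concave density on $\mathbb R^d$. Almost surely, for every family $\mathcal D$ and every $r\in[d]$,*

$$\limsup_{S\to\infty}\rho_S^{\rm Proj}(\mathcal D)\le C(\delta+\delta^2d), \tag{7a}$$

$$\limsup_{S\to\infty}\rho_S^{\rm Proj}(\mathcal D_r)\le C\Big(\frac{\delta^2d}r+\delta\ln^2d\Big). \tag{7b}$$

*The same bounds hold for finite $S$, with the sample size and probability given by Lemma 1 for $\varepsilon=\delta$.*

The proof of Proposition 3 used independence twice. It made $H$ a sum over the rows, and it ensured that conditioning on $T$ multiplies the violation probabilities of about $\delta d$ rows by $1/\delta$. The following two lemmas replace these two steps.

For the first, fix a nonempty $J\subset[d]$, a point $\bar x\in\mathbb R^d$ and numbers $\beta_j>0$ for $j\in J$. For $j\in J$ define

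$$\ell_j(u):=\frac{\bar x_j-u_j}{\beta_j},\qquad h_j(u):=(\ell_j(u)-1)^+, \tag{8a}$$

$$A_j:=\{u\in\mathbb R^d:\ 0<\ell_j(u)<1,\ \ \ell_j(u)<\ell_i(u)\ \ \forall i\in J\setminus\{j\}\}. \tag{8b}$$

The sets $A_j$ are disjoint, and each is an intersection of at most $d+1$ open halfspaces. The functions $\ell_j$ and $h_j$ depend only on coordinate $j$, so we also apply them to vectors in $\mathbb R^D$ when $j\in D$.

**Lemma 7.** *Let $\sigma$ be a probability distribution with a log-concave density, let $D\subset[d]$ and let $g\in\mathbb R^D$. Then*

$$\sigma\{u:u_D\le g\}\le\exp\Big(-\sum_{j\in D\cap J}\sigma(A_j)\,h_j(g)\Big).$$

*Proof.* Let $I:=\{j\in D\cap J:h_j(g)>0\}$, which we may assume is nonempty, and let $h:=(h_j(g))_{j\in I}$. For $t\in\mathbb R^I$ put $F(t):=\sigma\{u:\ell_i(u)\ge t_i\ \forall i\in I\}$. The function $\Psi:=-\ln F$ is nonnegative and nondecreasing, and it is convex by Prékopa's theorem. Since $u_D\le g$ implies $\ell_i(u)\ge1+h_i$ for all $i\in I$, it suffices to prove

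$$\Psi(\mathbf 1+h)\ge\sum_{j\in I}\sigma(A_j)h_j .$$

We may assume that the left-hand side is finite.

Fix a positive integer $n$ and $\tau\in\{1/n,2/n,\dots,1\}$. Because $h>0$, the function $\Psi$ is finite near $\tau\mathbf 1$ and has a subgradient $\pi$ there. Let $\mathbf e^j$ be the $j$-th unit vector. The subgradient inequality and $F\le1$ give

$$\frac{\pi_j}n\ge\Psi(\tau\mathbf 1)-\Psi(\tau\mathbf 1-\mathbf e^j/n)\ge F(\tau\mathbf 1-\mathbf e^j/n)-F(\tau\mathbf 1)=\sigma(E_{j,\tau}),$$

where $E_{j,\tau}:=\{u:\tau-1/n\le\ell_j(u)<\tau,\ \ell_i(u)\ge\tau\ \forall i\in I\setminus\{j\}\}$. In particular $\pi\ge0$, and so

$$\Psi(\mathbf 1+h)\ge\Psi(\tau\mathbf 1)+\pi\cdot\big((1-\tau)\mathbf 1+h\big)\ge n\sum_{j\in I}\sigma(E_{j,\tau})h_j.$$

Averaging over the $n$ values of $\tau$ yields $\Psi(\mathbf 1+h)\ge\sum_j\sigma\big(\bigcup_\tau E_{j,\tau}\big)h_j$. The union contains every $u\in A_j$ with $\ell_i(u)\ge\ell_j(u)+1/n$ for all $i\in I\setminus\{j\}$. These subsets increase to $A_j$ as $n\to\infty$. □

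The second lemma writes $\nu$ as a mixture of log-concave distributions under which many of the sets $A_j$ are simultaneously more likely. Its proof uses Eldan's stochastic localization [6], in the version of Lee and Vempala [11] and the Bayesian form given in [5].

**Lemma 8.** *Let $\nu$ have a log-concave density on $\mathbb R^d$. Let $A_1,\dots,A_n$, $n\le d$, be disjoint sets, each an intersection of at most $d+1$ open halfspaces. Suppose that $\mu_j:=\nu(A_j)\ge1/(8d)$, that $\sum_j\mu_j\ge1/4$, and that $\mu_j\le a_j\le1/2$. Write $B(\sigma):=\{j:\sigma(A_j)\ge a_j\}$ and*

$$\theta:=\frac1{128\,\ln(8d)\,\ln(2^{26}d^7)}\ \ge\ \frac c{\ln^2d}.$$

*Then there is a random probability distribution $\sigma$ with a log-concave density such that $\mathbb E\int f\,d\sigma=\int f\,d\nu$ for all bounded measurable $f$, and $a(B(\sigma))\ge\theta$ with probability at least $1/64$.*

*Proof.* After an affine change of variables, $\nu$ has mean zero and identity covariance. Let $Y_t:=t\xi+Z_t$, where $Z$ is a standard Brownian motion in $\mathbb R^d$ independent of $\xi\sim\nu$. Let $\sigma_t$ be the conditional distribution of $\xi$ given $(Y_s)_{s\le t}$. Its density with respect to $\nu$ is proportional to $\exp(Y_t\cdot u-t|u|^2/2)$, so $\sigma_t$ is log-concave. For bounded $f$, the process $\int f\,d\sigma_t$ is a bounded continuous martingale.

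Let $m_t$ be the mean of $\sigma_t$. Theorem 2 of [5] states that $d\sigma_t(u)=\sigma_t(u)\,(u-m_t)\cdot dW_t$ for a Brownian motion $W$ in the filtration of $Y$. Hence $M_j(t):=\sigma_t(A_j)>0$ satisfies

$$dM_j=M_j\,\Delta_j\cdot dW_t,\qquad \Delta_j:=\frac1{M_j}\int_{A_j}(u-m_t)\,d\sigma_t(u).$$

We first recall a standard estimate on $\Delta_j$. By the Brascamp–Lieb inequality [3], a density equal to $e^{-t|u|^2/2}$ times a log-concave function has covariance at most $t^{-1}$ times the identity. This applies to all exponential tilts of $\sigma_t$, so $\int e^{\omega\cdot(u-m_t)}d\sigma_t\le e^{|\omega|^2/(2t)}$ for all $\omega\in\mathbb R^d$. By Jensen's inequality on $A_j$, the integral is at least $M_je^{\omega\cdot\Delta_j}$. Taking $\omega=t\Delta_j$ gives

$$|\Delta_j|^2\le\frac2t\ln\frac1{M_j}. \tag{9}$$

Define the potential

$$\Phi(t):=\sum_j\varphi_j(M_j(t)),\qquad\varphi_j(m):=\frac{\big((m-a_j)^+\big)^2}{m}.$$

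Since $0\le\varphi_j(m)\le(m-a_j)^+$ and the $A_j$ are disjoint, $0\le\Phi\le1$. Put $t_0:=2^{-12}d^{-3}$ and $t_1:=2^{14}d^4$. We show that $\mathbb E\Phi$ is small at $t_0$, is large at $t_1$, and grows slowly while $a(B(\sigma_t))<\theta$.

*Time $t_0$.* We have $\mathbb E|M_j\Delta_j|^2\le\mathbb E\operatorname{tr}\operatorname{Cov}(\sigma_t)\le d$. By the Itô isometry, $\mathbb E(M_j(t_0)-\mu_j)^2\le dt_0$. Since $a_j\ge\mu_j$,

$$\mathbb E\Phi(t_0)\le\sum_j\mathbb E|M_j(t_0)-\mu_j|\le d\sqrt{dt_0}=\frac1{64}. \tag{10}$$

*Time $t_1$.* Conditional expectation minimizes mean squared error, so

$$\mathbb E\big[M_j(t)(1-M_j(t))\big]=\mathbb E\big(1_{A_j}(\xi)-M_j(t)\big)^2\le\mathbb P\big(1_{A_j}(\xi)\ne1_{A_j}(\xi+Z_t/t)\big).$$

A log-concave density on $\mathbb R$ with variance one is bounded by one (Lemma 5.5 of [12]). Conditioning on $Z_t$, we see that a given halfspace contains exactly one of $\xi$ and $\xi+Z_t/t$ with probability at most $t^{-1/2}$. The right-hand side above is therefore at most $(d+1)t^{-1/2}$. For $m\in(0,1]$ we also have $\varphi_j(m)\ge((m-\frac12)^+)^2\ge m/4-m(1-m)$. Hence

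$$\mathbb E\Phi(t_1)\ge\frac14\sum_j\mu_j-\frac{d(d+1)}{\sqrt{t_1}}\ge\frac3{64}. \tag{11}$$

*Intermediate times.* Let $\zeta$ be the first time $t\ge t_0$ at which $a(B(\sigma_t))\ge\theta$. This is the hitting time of a closed set by the continuous process $(M_j)_j$. It is therefore a stopping time, and the inequality holds at $\zeta$ when $\zeta$ is finite.

The derivative $\varphi_j'(m)=(1-a_j^2/m^2)^+$ is bounded and Lipschitz, so Itô's formula applies to $\varphi_j$ (Section VI.1 of [17]) and its stochastic integral is a martingale. The drift of $\varphi_j(M_j)$ is zero when $M_j\le a_j$. When $M_j>a_j\ge1/(8d)$, inequality (9) shows that the drift is

$$\frac12\varphi_j''(M_j)M_j^2|\Delta_j|^2=\frac{a_j^2}{M_j}|\Delta_j|^2\le\frac{2a_j\ln(8d)}t.$$

On $[t_0,\zeta)$ the drift of $\Phi$ is thus at most $2\theta\ln(8d)/t$. With $\zeta':=\min\{\zeta,t_1\}$, we obtain from (10) that

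$$\mathbb E\Phi(\zeta')\le\frac1{64}+2\theta\ln(8d)\ln\frac{t_1}{t_0}=\frac2{64}.$$

The difference $\Phi(t_1)-\Phi(\zeta')$ is at most one, and it vanishes unless $\zeta<t_1$. By (11), $\mathbb P(\zeta<t_1)\ge1/64$. Take $\sigma:=\sigma_{\zeta'}$. The identity for $\mathbb E\int f\,d\sigma$ follows by optional stopping. □

*Proof of Proposition 6.* By Lemma 1 with $\varepsilon=\delta$, it suffices to bound $V$ on $R_{2\delta}(\mathcal D)$. We rename $2\delta$ as $\delta$, which only affects $C$. We may then assume $\delta\le1/16$, since otherwise both bounds exceed one for large $C$. Let $x$, $(g^D)$ and $z$ satisfy (4) with $\alpha=\delta$, and assume that $V(x)>4\delta$.

*Step 1: a point of small risk.* For $\tau\in(0,1]$ and $j\in D$ let

$$q^D_j(\tau):=\min\{t:\Pr(g_j^D\le t)\ge\tau\},\qquad q_j(\tau):=\min_{D\ni j}q_j^D(\tau).$$

If $u\not\le q(\tau)$, then $u_j>q^D_j(\tau)$ for some block $D$ and some $j\in D$, so $z(u)\ge\tau$. Thus $V(q(\tau))\le\nu\{z\ge\tau\}\le\delta/\tau$. For $\tau\ge2\delta$ this is at most $1/2$, which gives $H(q(\tau))\le(2\ln2)\,\nu\{z\ge\tau\}$. Define

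$$\bar x:=\frac1{1-2\delta}\int_{2\delta}^1q(\tau)\,d\tau .$$

By convexity of $H$,

$$V(\bar x)\le H(\bar x)\le\frac{2\ln2}{1-2\delta}\int z\,d\nu\le2\delta. \tag{12}$$

*Step 2: the sets $A_j$.* Let $b:=(\bar x-x)^+$ and $J:=\{j:b_j>0\}$. The set $J$ is nonempty because $V(x)>V(\bar x)$. By continuity of $V$ there is $\lambda>0$ with $V(\bar x-\lambda b)=1/2$. We claim that

$$V(x)\le2\delta+1/\lambda. \tag{13}$$

This is trivial if $\lambda\le1$. Otherwise $x\ge\bar x-b=(1-\frac1\lambda)\bar x+\frac1\lambda(\bar x-\lambda b)$, and convexity gives $V(x)\le H(\bar x-b)\le2\delta+(\ln2)/\lambda$.

Define $\ell_j$, $h_j$ and $A_j$ by (8) with $\beta_j:=\lambda b_j$, and let $\mu_j:=\nu(A_j)$. The union of the $A_j$ lies in $\{u:u\not\le\bar x-\lambda b\}$, and it contains almost every point of that set with $u\le\bar x$. By (12),

$$3/8\le\mu(J)\le1/2. \tag{14}$$

For $j\in D\cap J$, condition (4a) gives

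$$x_j\ge\int_0^1q^D_j(\tau)\,d\tau\ge(1-2\delta)\bar x_j+\int_0^{2\delta}q_j^D(\tau)\,d\tau .$$

Equivalently, $b_j\le\int_0^{2\delta}(\bar x_j-q_j^D(\tau))\,d\tau$. Dividing by $\lambda b_j$ and using $\ell_j\le1+h_j$, we get $1/\lambda\le2\delta+\mathbb E\,h_j(g^D)$. Together with (13),

$$\mathbb E\,h_j(g^D)\ge V(x)-4\delta\qquad\forall D\in\mathcal D,\ j\in D\cap J. \tag{15}$$

*Step 3: a lower bound on $z$.* Put $a_j:=\min\{\mu_j/(2\delta),\,1/2\}$, so that $a_j\ge\mu_j$ by (14). Let $g$ be in the support of $g^D$. Lemma 7 for $\nu$ and condition (4b) give $\sum_{j\in D\cap J}\mu_jh_j(g)\le-\ln(1-\delta)\le2\delta$. Hence

$$\sum_{j\in D\cap J}a_jh_j(g)\le1.$$

Now let $\sigma$ be any distribution with a log-concave density. Suppose that $B\subset D\cap J$ for some block $D$, and that $\sigma(A_j)\ge a_j$ for all $j\in B$. We apply Lemma 7 for $\sigma$, then the inequality $1-e^{-t}\ge t/2$ on $[0,1]$, and then (15). This gives

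$$\int z\,d\sigma\ge\mathbb E\,\sigma\{u:u_D\not\le g^D\}\ge\mathbb E\Big[1-\exp\Big(-\sum_{j\in B}a_jh_j(g^D)\Big)\Big]\ge\frac{a(B)}2\big(V(x)-4\delta\big). \tag{16}$$

*Step 4: averaging.* Let $J':=\{j\in J:\mu_j\ge1/(8d)\}$. By (14) we have $\mu(J')\ge1/4$. Every $j\in J'$ has $a_j\ge\min\{1/(16\delta d),1/2\}$.

For an arbitrary family and $j\in J'$, apply (16) with $B=\{j\}$ and with $\sigma$ equal to $\nu$ conditioned on the convex set $A_j$. Since the $A_j$ are disjoint,

$$\delta\ge\int z\,d\nu\ge\sum_{j\in J'}\frac{\mu_ja_j}2\big(V(x)-4\delta\big)\ge\frac18\min\Big\{\frac1{16\delta d},\frac12\Big\}\big(V(x)-4\delta\big).$$

This proves (7a).

For $\mathcal D=\mathcal D_r$, let $\sigma$ be given by Lemma 8 for the sets $A_j$, $j\in J'$. Let $B$ be $B(\sigma)$ if this set has at most $r$ elements, and any $r$ of its elements otherwise. Then $B$ lies in a block. With probability at least $1/64$ we have $a(B)\ge\min\{\theta,\,r/(16\delta d)\}$. By (16),

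$$\delta\ge\int z\,d\nu=\mathbb E\int z\,d\sigma\ge\frac1{128}\min\Big\{\theta,\frac r{16\delta d}\Big\}\big(V(x)-4\delta\big).$$

This proves (7b). □

Corollary 5 and Proposition 6 together give the worst-case strength of each block size.

**Corollary 9.** *Let $\delta\le1/2$, and suppose that $r=1$ or $r\le\delta d/\ln^2d$. Put $\rho^*:=\min\{1,\delta+\delta^2d/r\}$. For every log-concave density, both formulations for $\mathcal D_r$ almost surely have risk at most $C\rho^*$ for all large $S$. For the uniform distribution on the cube, both formulations almost surely have risk at least $c\rho^*$ for all large $S$, for every family of blocks of size at most $r$. For the remaining $r\in[d]$ the same holds with $C$ replaced by $C\ln^2d$.*

## 5. Future Work

We have not tried to optimize the constants in Section 4, and (7b) is informative only when $\delta\ln^2d$ is small. The logarithmic term is absent for independent components, and we do not know whether it is needed in general.

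The lower bound of Proposition 2 holds with high probability once $S$ is a large multiple of $\delta^{-1}\ln d$. In contrast, Lemma 1 asks for a sample that is polynomial in the number of blocks. The strength of $\mathcal D_r$ for large $r$ and samples of size polynomial in $d$ remains open.

Finally, an analogue of $\Gamma$ for dependent components would show how correlations should guide the choice of a small family of blocks.
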